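# Greedy BPE Catches Up with the Best $k$ Merges in Five Steps, at $k^{3/2}$, $k^{5/3}$, $k^{9/5}$, $k^{11/6}$ and $k^2$ Merges

Claude

*Autonomous unpublished manuscript*

## Abstract

Baliga, Xie and Byju showed that $k$ greedy merges of Byte-Pair Encoding (BPE) save at least $\frac12(1-e^{-2})$ of what the best $k$ merges save. Their inequality also applies to longer runs, but it never yields more than $\frac12$. We determine what further merges buy. With $k^\alpha$ greedy merges against $k$ optimal ones, $\alpha>1$, the worst-case ratio converges to a step function of $\alpha$. Its values are $\frac12,\frac23,\frac34,\frac45,\frac56,1$, and it jumps at $\alpha=\frac32,\frac53,\frac95,\frac{11}6,2$. Each threshold is sharp up to a constant factor in the budget, both for replacement counts and for the overlapping counts of deployed trainers. Against optima whose tokens have at most two letters there are infinitely many steps, and we locate all of them. A further theorem compares the number of tokens with that of the best dictionary of $k$ words of length $k^{o(1)}$. The worst-case factors are then $2,\frac32,\frac43,1$, with jumps at $\alpha=\frac32,\frac74,2$, already over eight letters.

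## 1 Introduction

The size of a tokeniser's vocabulary is chosen by whoever trains it. Byte-Pair Encoding [5, 10] merges a most frequent adjacent pair of symbols, one pair at a time, for as long as it is allowed to. Its *saving* is the number of symbols by which the corpus shrinks. If the greedy vocabulary saves less than a better vocabulary would, the obvious remedy is to let the trainer run longer.

For monotone submodular objectives this remedy is cheap: $O(k\log\frac1\varepsilon)$ greedy choices achieve $1-\varepsilon$ of the value of the best $k$ [9]. But BPE cannot undo a merge. A token formed across a boundary of the optimal tokenisation mixes two optimal words, and later merges may have to treat every such combination separately.

**The question.** Let $\mathrm{OPT}(s,k)$ be the largest saving of $k$ partial merges on a corpus $s$, as in Kozma and Voderholzer [8]. Let $G_K$ be the saving of the first $K$ greedy merges. For greedy with replacement counts, the shadow inequality of Baliga, Xie and Byju [1, Corollary 12] states that
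$$\mathrm{OPT}(s,k)\le 2G_i+k\,(G_{i+1}-G_i)\qquad\text{for every } i\ge0 .$$
They use it for $i<k$ to obtain the exact constant at equal budgets. For $K$ merges and $k\ge2$ it gives the ratio $\frac12(1-(1-\frac2k)^K)$, which tends to $\frac12$, and they show that its factor $2$ cannot be lowered. Does greedy ever pass $\frac12$, and how many merges does it need to catch up? We study
$$\rho(k,K)=\inf\frac{G_K}{\mathrm{OPT}(s,k)},$$
where the infimum is over corpora with $\mathrm{OPT}(s,k)>0$ and over greedy runs. We write $\rho_2(k,K)$ for the same quantity when the optimum may use only tokens of at most two letters.

**Main result.** Put $a_0=0$, $a_1=1$ and $a_{j+2}=2a_j+2$. Define $N_0=1$ and
$$N_c=2a_{\lfloor (c-1)/2\rfloor}+a_{\lceil (c-1)/2\rceil}+2\qquad(c\ge1).$$
The sequence $N_0,N_1,\dots$ begins $1,2,3,5,6,8,10,14,16,20$ and grows like $2^{c/4}$. We write $f\ll g$ for $f/g\to0$ as $k\to\infty$.

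> **Main theorem** (Theorems 9 and 12). Let $(\alpha_0,\dots,\alpha_5)=(1,\frac32,\frac53,\frac95,\frac{11}6,2)$. For $c=1,\dots,5$,
> $$\rho(k,K)\to\frac c{c+1}\qquad\text{if }k^{\alpha_{c-1}}\ll K\ll k^{\alpha_c},$$
> and $\rho(k,K)\to1$ if $K\gg k^2$.
>
> **Two-letter optima** (Theorems 9 and 12). For every $c\ge1$,
> $$\rho_2(k,K)\to\frac c{c+1}\qquad\text{if }k^{2-1/N_{c-1}}\ll K\ll k^{2-1/N_c}.$$
>
> **Token counts** (Theorem 14). Compare greedy's number of tokens after $\lfloor k^\alpha\rfloor$ merges with the least number allowed by a dictionary of $k$ words of length at most $\Lambda$, where $5\log_2k\le\Lambda\le k^{o(1)}$. On every alphabet of at least eight letters, the worst-case factor tends to $2$, $\frac32$, $\frac43$ and $1$ for $\alpha$ in $(1,\frac32)$, $(\frac32,\frac74)$, $(\frac74,2)$ and $(2,\infty)$, respectively.

The main theorem places no restriction on the alphabet or on the lengths of the optimal tokens. Its first four steps are shared with the two-letter case, since $\alpha_c=2-1/N_c$ for $c\le4$. Three-letter tokens then hold greedy at $\frac56$ until the budget is quadratic.

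| Exponent $\alpha$ of $K=k^\alpha$ | Saving ratio | Token-count factor |
|---|---|---|
| $1<\alpha<3/2$ | $1/2$ | $2$ |
| $3/2<\alpha<5/3$ | $2/3$ | $3/2$ |
| $5/3<\alpha<7/4$ | $3/4$ | $3/2$ |
| $7/4<\alpha<9/5$ | $3/4$ | $4/3$ |
| $9/5<\alpha<11/6$ | $4/5$ | $4/3$ |
| $11/6<\alpha<2$ | $5/6$ | $4/3$ |
| $\alpha>2$ | $1$ | $1$ |

*Table 1: Limits of the worst case as $k\to\infty$. Every entry is exact.*

**What this means for deployed trainers.** All three results hold for both ways of ranking pairs. This includes overlapping counts, for which [1] leaves the equal-budget constant open. The guarantees hold for every tie-breaking rule, and the bad corpora can be made free of ties. The token-count result applies to bytes: with any budget $K=o(k^2)$, byte-level BPE can leave a third more tokens, asymptotically, than a well-chosen list of $k$ merges.

**Relation to earlier work.** For replacement counts, the first plateau of the main theorem follows from known results. The shadow inequality gives its lower bound, and an example of Kozma and Voderholzer [8, Section 3.1], continued beyond its stated budget, gives its upper bound. The closest result on extra merges is [2, Theorem 6(b)]: on binary corpora, a relative deficit of order $1/\log k$ can survive $(2-\varepsilon)k$ merges. We know of no earlier guarantee above $\frac12$ for greedy on unrestricted alphabets, at any budget depending only on $k$. Our proofs use one earlier result without reproof, the isolation lemma of [1]. Other borrowed ideas are credited where they appear.

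**Roadmap.** Section 2 outlines the ideas, and Section 3 fixes the model. Section 4 works through the example behind $\frac56$. Section 5 proves the guarantees, and Section 6 gives the matching corpora. Section 7 treats token counts. Sections 8 and 9 discuss related work and what remains open.

## 2 Technical overview

**The deficit consists of chains.** Lay greedy's tokenisation over the optimal one. Each symbol that greedy fails to save can be charged to a *chain*. A chain begins with a greedy token inside an optimal token, continues with *links* that each cross exactly one optimal boundary, and ends with another token inside an optimal token. Chains play the role of augmenting paths in matching [6]. If the links of every chain save at least $c$ symbols, the ratio is at least $c/(c+1)$.

**Why short chains disappear.** After $t$ steps no pair occurs more than $2G_t/t$ times. So any family of far fewer than $t$ pairs is negligible at time $t$. Put $D\approx k^2/K$, and suppose that the left side of one link takes $x$ values. If the next link is formed within about $k$ steps, we show that its left side takes about $Dx$ values. Iterating along $c$ links would give the threshold $k^{2-1/(c+1)}$, which is correct only for $c\le2$.

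**Late links.** A link can also be formed later, but it must then compete with the pair on one of its sides. If that is the left side, the recurrence becomes $x\mapsto Dx^2$. This gives the exponents $\frac95$ and $\frac{11}6$. Two suitably placed late links can stop the recurrence in both directions. The cheapest such chain saves five symbols, which explains the last plateau.

**Matching inputs.** Each letter of our corpora records its position and the values of a few independent variables. The frequency of a pair depends only on how many variables it records, so a greedy run reduces to a finite calculation with sets. For token counts, we repeatedly split letters into halves that greedy puts back together, until only eight letters are in use.

## 3 Model and notation

**Corpora, cuts and tokens.** A *corpus* is a finite list of nonempty words, its *rows*, with repetitions allowed. A string is a corpus with one row. A *cut* is the boundary between two consecutive positions of a row. A *tokenisation* splits each row into intervals, the *tokens*. A cut *survives* if it lies between two tokens, and is *erased* otherwise. The *saving* is the number of erased cuts. An interval *contains* a cut if it includes the positions on both sides of it.

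**Merges and the optimum.** Initially each letter is a token, with that letter as its symbol. A *partial merge* of the pair $(X,Y)$ replaces some non-overlapping occurrences of $XY$ by one fresh symbol. A *full merge* scans every row from left to right and replaces every occurrence it can. $\mathrm{OPT}(s,k)$ is the largest saving of $k$ partial merges. $\mathrm{OPT}_2(s,k)$ is the largest such saving with tokens of at most two letters.

**Greedy.** The *raw count* of a pair is its number of occurrences, overlaps included. Its *replacement count* is the saving of its full merge. The replacement count lies between half the raw count and the raw count, and the two agree if $X\ne Y$.

Greedy uses one of the two counts as its score, and at each step fully merges a pair of largest score. Once no pair is left, its steps are empty. We write $s_t$ for its tokenisation after $t$ steps and $G_t$ for the saving of $s_t$. All statements hold for either score. A pair of two different symbols with the largest raw count is a legal choice under both.

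**Lemma 1 (isolation [1, Lemma 5]).** *Apply a sequence of full merges to a row. If an interval is a union of tokens of the result, then these tokens are, symbol by symbol, those that the same merges produce on the word of that interval alone.*

In particular, tokens of $s_t$ that spell the same word carry the same symbol. The next lemma is the counting step in the proof of [2, Theorem 5(b)].

**Lemma 2 (rarity).** *The largest raw count never increases along a run. For $1\le t\le K$ and any set $\mathcal F$ of pairs of words, at most $2|\mathcal F|G_K/t$ adjacencies of $s_t$ spell a pair in $\mathcal F$.*

*Proof.* A merge creates no new adjacency between old symbols. A pair with the fresh symbol occurs at most as often as that symbol, and hence at most as often as the merged pair did. This proves the first claim.

Each step saves at least half the current largest raw count. So every raw count of $s_t$ is at most $2G_t/t\le2G_K/t$. By Lemma 1, each member of $\mathcal F$ corresponds to at most one pair of symbols. ∎

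**Comparators.** A *comparator* is any tokenisation of $s$. Its surviving cuts are called *walls*. Let $\mathcal W_\ell$ be the set of words of length between $2$ and $\ell$ that occur inside its tokens. The comparator is *$(k,\ell)$-sparse* if $|\mathcal W_\ell|\le k\ell^2$.

**Lemma 3 (few factors).**

*(a) The output of $k$ partial merges is $(k,\ell)$-sparse for every $\ell\ge2$.*

*(b) A comparator is $(k,\ell)$-sparse if its tokens of two or more letters spell at most $k$ words, each of length at most $\ell$.*

*Proof.* Part (b) is immediate. Part (a) is the substring count of Charikar et al. [4]. An occurrence of a word of length $j\ge2$ inside a token contains the cut erased by the first replacement whose output covers it. The word is determined by that merge, by $j$, and by one of $j-1$ offsets. Sum $k(j-1)$ over $j\le\ell$. ∎

## 4 Warm-up: ten letters by hand

Take eight variables $x_0,y_0,\dots,x_3,y_3$, each with $d$ values. Let the letter $p_i$ record the value of $x_i$, let $q_i$ record the value of $y_i$, and let $M_i$ record both. Different positions use disjoint alphabets. The corpus has one row
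$$M_0\,q_0\mid p_1\,M_1\,q_1\mid p_2\,M_2\,q_2\mid p_3\,M_3$$
for each of the $d^8$ assignments. The bars mark the walls of a comparator. It is built by $k=6d^2$ full merges and saves six symbols per row.

Every adjacent pair records two variables, so all pairs have count $d^6$. Greedy may therefore merge all pairs across the three walls, which gives
$$M_0\;[q_0p_1]\;M_1\;[q_1p_2]\;M_2\;[q_2p_3]\;M_3 .$$
Now every adjacent pair records three variables, and greedy may continue to
$$M_0\;[q_0p_1M_1]\;[q_1p_2]\;[M_2q_2p_3]\;M_3 .$$
It has saved five symbols per row. Every adjacent pair now records four variables, so each further merge saves at most $d^4$. The ratio after $K$ merges is at most
$$\frac{5d^8+Kd^4}{6d^8}=\frac56+\frac{6K}{k^2}.$$

The second round of merges is essential. After the first round greedy is three symbols per row behind, but each cut has only $d^3$ different pairs. It recovers two of these symbols, and in doing so raises the price of the third to $d^4$ merges.

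## 5 The chain argument

Fix a greedy run of $K$ steps with saving $G=G_K$, and a comparator with saving $U$.

### 5.1 Chains

A *chain* is a sequence $T_0,\dots,T_{m+1}$ of consecutive tokens in one row of $s_K$, with $m\ge0$, such that:

- no cut between two of these tokens is a wall;
- the *ends* $T_0$ and $T_{m+1}$ contain no wall;
- each *link* $T_1,\dots,T_m$ contains exactly one wall.

A link belongs to only one chain, and an end to at most two. The *length* of a chain is its number of letters. Its *cost* is $\sum_{i=1}^m(|T_i|-1)$, the saving of its links.

**Lemma 4 (deficit).** *There are at least $U-G$ chains.*

*Proof.* The difference $U-G$ is the number of surviving cuts of $s_K$ that are not walls, minus the number of erased walls. Split the rows at the surviving walls. If the tokens of a resulting segment contain $v_1,\dots,v_h$ walls, the segment contributes
$$h-1-\sum_iv_i=z-1-\sum_i\max(v_i-1,0),$$
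where $z$ is the number of indices with $v_i=0$. This is negative if $z=0$.

Otherwise, consider the $z-1$ stretches from one wall-free token to the next. Each is a chain or includes a token with $v_i\ge2$. So the contribution is at most the number of chains in the segment. ∎

Split each link at its wall as $T_i=L_iR_i$. Put $R_0=T_0$ and $L_{m+1}=T_{m+1}$, and let $L_0$ and $R_{m+1}$ be empty. The *pieces* of the chain are the intervals $R_iL_{i+1}$ for $0\le i\le m$. Each piece has at least two letters and lies inside one comparator token. We use the same notation for an interval and the word it spells.

### 5.2 The index of a chain

Fix a *checkpoint* $B$ with $1\le B\le K$. Every token of $s_K$ is a union of tokens of $s_B$, its *parts*. A chain is *clean* if none of its pieces includes two whole parts.

A link is *early* if it has one part, and *late* otherwise. The link $T_i$ is *left-open* if its first part lies within $L_i$, and *right-open* if its last part lies within $R_i$.

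**Lemma 5 (clean chains).** *A clean chain has $m\ge1$ and the following properties.*

*(i) $T_1$ is not left-open and $T_m$ is not right-open. If $i<m$ and $T_i$ is right-open, then $T_{i+1}$ is not left-open.*

*(ii) A late link is open on at least one side. If it has two letters, it is open on both.*

*(iii) A late link has two or three parts. If it has three, it is open on both sides and has at least four letters.*

*Proof.* The first piece includes a part of $T_0$, and the last piece includes a part of $T_{m+1}$. So $m=0$, or any failure of (i), would put two parts in one piece.

A link has at most one part within $L_i$, at most one within $R_i$, and at most one that contains its wall. A part of the last kind has at least two letters. This gives (ii) and (iii). ∎

**Definition 6 (index).** For a clean chain put $P_0=0$ and, for $1\le i\le m$,
$$P_i=\begin{cases}P_{i-1}+1&\text{if $T_i$ is early},\\ 2P_{i-1}+1&\text{if $T_i$ has two parts and is left-open},\\ \infty&\text{otherwise.}\end{cases}$$
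Define $Q_{m+1}=0,Q_m,\dots,Q_1$ in the same way from the right, with "right-open" in place of "left-open". The *index* of the chain is
$$1+\min_{0\le j\le m}(P_j+Q_{j+1}).$$
A chain that is not clean has index $1$.

### 5.3 Counting chains

**Proposition 7 (few short chains).** *Let $\ell\ge2$, and let the comparator be $(k,\ell)$-sparse.*

*(a) At most $4k^2\ell^6G/K$ chains have length at most $\ell$.*

*(b) Let $\nu\ge1$ be an integer, let $\alpha=2-1/\nu$, and suppose $K\ge\ell$. Take the checkpoint $B=\lfloor(K/\ell)^{1/\alpha}\rfloor$. The number of chains with $m$ links, length at most $\ell$ and index at most $\nu$ is $O_m(\ell^5kK^{-1/\alpha}G)$.*

*Proof.* We consider only chains of length at most $\ell$. Let $\mathcal S$ be the set of pairs $(u,v)$ of nonempty words with $uv\in\mathcal W_\ell$. Then $|\mathcal S|\le k\ell^3$, and every piece gives a pair $(R_i,L_{i+1})\in\mathcal S$.

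(a) The pair $(T_0,T_1)$ is determined by $(R_0,L_1)\in\mathcal S$ and by $R_1$. The word $R_1$ is empty or is the first entry of a member of $\mathcal S$. So there are at most $2k^2\ell^6$ such pairs. Distinct chains begin with distinct adjacencies, and Lemma 2 at time $K$ gives the bound.

(b) Put $\eta=k\ell^4/B$ and $D=\ell B^2/K$. Then $\ell|\mathcal S|\le\eta B$ and $\eta\le2\ell^5kK^{-1/\alpha}$.

Call a set of chains *cheap* if there are a time $1\le t\le K$ and a set of at most $\eta t$ pairs of words such that each of its chains includes two adjacent tokens of $s_t$ spelling one of these pairs. A cut lies in at most two chains. By Lemma 2, a cheap set therefore has at most $4\eta G$ members. It suffices to cover the chains in question by $O_m(1)$ cheap sets.

A chain that is not clean has two adjacent parts inside a piece. So these chains form a cheap set, with time $B$ and the pairs $\mathcal S$.

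Sort the clean chains with $m$ links by *shape*, which records for every link its number of parts and its open sides. By Lemma 5 there are at most $5^m$ shapes. The shape determines all $P_i$ and $Q_i$. Fix a shape of index $\nu'=1+P_j+Q_{j+1}\le\nu$, and consider only chains of this shape.

*Claim. For $0\le i\le j$, after discarding at most $2i$ cheap sets, the word $L_i$ takes at most $D^{P_i}$ values on the remaining chains.*

For $i=0$ the word is empty. For the induction step we may assume that some chain remains. Let $L_{i-1}$ take $x$ values, where $1\le x\le D^{P_{i-1}}$.

*Step 1: the link takes few values.* The tokens of $s_t$ with two or more letters spell at most $t$ words. So if $T_i$ is early, it takes at most $E=B$ values.

Otherwise $T_i$ has two parts and is left-open, because $P_i$ is finite. Put $E=Bx$. If $E\ge K$, then $T_i$ takes at most $E$ values, being a token of $s_K$.

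Suppose $B\le E<K$, and consider a chain in which $T_i$ is not yet a token of $s_E$. Its two parts are then still tokens of $s_E$. The first part $F$ is a prefix of $L_i$, so $(R_{i-1},F)\in\mathcal S$. The token of $s_E$ before $F$ is a suffix of $T_{i-1}=L_{i-1}R_{i-1}$. This adjacent pair of tokens is determined by $L_{i-1}$, by $(R_{i-1},F)$, and by the length of the suffix. It has at most $x|\mathcal S|\ell\le\eta E$ possible values, so these chains form a cheap set. Discard them. In the remaining chains $T_i$ is a token of $s_E$, and it takes at most $E$ values.

*Step 2: its left side takes few values.* The pair $(L_i,R_i)$ now takes at most $\ell E$ values. Call a value of $L_i$ *light* if it occurs with at most $K/(Bx)$ values of $R_i$.

The pair $(T_{i-1},T_i)$ is determined by $L_{i-1}$, by $(R_{i-1},L_i)\in\mathcal S$, and by $R_i$. On chains with light $L_i$ it takes at most
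$$x\cdot|\mathcal S|\cdot\frac K{Bx}\le\eta K$$
values. These chains form a cheap set at time $K$, and we discard them.

The number of values of $L_i$ that are not light is at most $\ell E\cdot Bx/K$. This equals $Dx$ for an early link and $Dx^2$ for a late one. In both cases it is at most $D^{P_i}$, which proves the claim.

The argument does not use the direction in which merges scan. So its mirror image applies: after discarding at most $2(m-j)$ further cheap sets, $R_{j+1}$ takes at most $D^{Q_{j+1}}$ values.

On the chains that remain, $(T_j,T_{j+1})$ is determined by $L_j$, a member of $\mathcal S$, and $R_{j+1}$. It takes at most $\eta BD^{\nu'-1}$ values. Since $\ell B^{2-1/\nu'}\le\ell B^\alpha\le K$,
$$BD^{\nu'-1}=\frac{\ell^{\nu'-1}B^{2\nu'-1}}{K^{\nu'-1}}\le K .$$
So the remaining chains form one more cheap set. In all we have used at most $1+5^m(2m+1)$ cheap sets. ∎

### 5.4 Bounding the index

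**Lemma 8 (index bounds).** *For every checkpoint, a clean chain with $m$ links satisfies the following.*

*(a) If all its links have two letters, its index is at most $N_m$.*

*(b) If $m\le2$, its index is at most $2m$.*

*(c) If its cost is $c\le4$, its index is at most $N_c$.*

*Proof.* (a) By Lemma 5, every late link has two parts, is open on both sides, and lies between two early links. We claim that $P_i\le a_{i+1}-1$ for all $i$, and that $P_i\le a_i$ if $i=0$ or $T_i$ is early.

Both statements hold for $i=0$. If $T_i$ is early, induction gives $P_i=P_{i-1}+1\le a_i\le a_{i+1}-1$. If $T_i$ is late, then $T_{i-1}$ is early, and $P_i\le2a_{i-1}+1=a_{i+1}-1$. The same bounds hold for $Q$, with links counted from the right.

Let $j=\lfloor(m-1)/2\rfloor$ and $j'=m-1-j$. The index is at most $1+P_{j+1}+Q_{j+2}$. If $T_{j+1}$ is late, both its neighbours are early, and this is at most $1+(2a_j+1)+a_{j'}=N_m$.

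If $T_{j+1}$ is early, the index is at most $a_{j+1}+a_{j'+1}$. For $j'=j+1$ this equals $N_m$. For $j'=j$ we need $2a_{j+1}\le3a_j+2$. This holds because the numbers $a_j+2=2,3,4,6,8,\dots$ have successive ratios alternating between $\frac32$ and $\frac43$.

(b) If $m=1$, the link is open on neither side. So it is early, and the index is $2$.

If $m=2$, then $T_1$ can only be right-open, $T_2$ can only be left-open, and these cannot both happen. By symmetry assume that $T_1$ is early. Then $T_2$ is early, or has two parts and is left-open. So $P_2\le3$, and the index is at most $4$.

(c) If all links have two letters, then $m=c$ and (a) applies. Otherwise $1\le m\le c-1$. If $m\le2$, part (b) bounds the index by $2(c-1)$, which is at most $N_c$ for $c=2,3,4$.

The remaining case is $m=3$ and $c=4$. One link has three letters and the other two have two, so every late link has two parts.

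Suppose $T_1$ is late. It is not left-open, so it is the three-letter link and is right-open. Then $T_2$ is not left-open and $T_3$ is not right-open. Having two letters each, both are early. The case in which $T_3$ is late is symmetric. Hence at most one link is late.

With no late link, $P_3=3$. Otherwise, by symmetry, assume that the late link $T_i$ is left-open. Then $P_3=2(i-1)+1+(3-i)\le5$. So the index is at most $6=N_4$. ∎

### 5.5 The guarantee

**Theorem 9 (guarantee).** *For all $k,K\ge1$:*

*(a) $\rho(k,K)\ge\frac c{c+1}-O\bigl(kK^{-1/\alpha_{c-1}}\bigr)$ for $c=1,\dots,5$;*

*(b) $\rho(k,K)\ge1-O\bigl((k^2/K)^{1/7}\bigr)$;*

*(c) $\rho_2(k,K)\ge\frac c{c+1}-O_c\bigl(kK^{-1/\alpha}\bigr)$ for every $c\ge1$, where $\alpha=2-1/N_{c-1}$.*

*Proof.* Take an optimal comparator. By Lemma 3(a) it is $(k,\ell)$-sparse for every $\ell\ge2$. Give each chain the *weight*
$$w=\text{cost}+\tfrac12(|T_0|-1)+\tfrac12(|T_{m+1}|-1).$$
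The weights sum to at most $G$, so at most $G/c$ chains have weight at least $c$. A link has $|T_i|\le2(|T_i|-1)$, so a chain has length at most $2w+2$.

A chain of weight below $c$ thus has length at most $\ell=2c+1$, cost at most $c-1$, and at most $c-1$ links. If there are at most $\delta G$ such chains, Lemma 4 gives $U\le(1+\frac1c+\delta)G$, and hence
$$\frac GU\ge\frac c{c+1}-\delta .$$

For (a) and (c) we may assume $K\ge\ell$, since otherwise the error term absorbs the claim. The chains of weight below $c$ have index at most $N_{c-1}$. In case (a) this follows from Lemma 8(c). In case (c) every piece has two letters, so every link has two letters, and Lemma 8(a) applies. Proposition 7(b) with $\nu=N_{c-1}$ now gives the stated $\delta$.

For (b) we may assume $K\ge k^2$. Proposition 7(a) gives $\delta=4k^2(2c+1)^6/K$. Take $c=\lceil(K/k^2)^{1/7}\rceil$. ∎

## 6 The matching upper bound

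### 6.1 Templates

A *template* is a sequence $S_1,\dots,S_n$ of nonempty sets of variables, with $v$ variables in all. For an integer $d\ge1$, its corpus has one row for each assignment of values from $\{1,\dots,d\}$ to the variables. The $i$-th letter of a row consists of the tag $i$ and the values of the variables in $S_i$.

Suppose the positions are partitioned into intervals, called *blocks*. The *rank* of the cut between two adjacent blocks is the number of variables in the two blocks together. A *schedule* starts from single positions and repeatedly joins two blocks at a cut of least rank. Joins never decrease the rank of a remaining cut.

**Lemma 10 (templates).**

*(a) Suppose a schedule makes $c$ joins, after which the least rank is $r$. Then some greedy run has $G_K\le d^v(c+K/d^r)$ for every $K$.*

*(b) Split the template into intervals, called words, with at most $N$ variables each. The corresponding tokenisation is produced by at most $nd^N$ full merges.*

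*Proof.* (a) Suppose every row is tokenised into the current blocks, and the next join is at a cut of rank $r'$. There are $d^{r'}$ pairs at this cut. Each has raw count $d^{v-r'}$, and different pairs occur in different rows. Merge them one after another.

Throughout this process, any two adjacent tokens cover two adjacent blocks of the old partition. Their pair determines its position and the values of at least $r'$ variables, so its raw count is at most $d^{v-r'}$. The merged pairs consist of different symbols, so all these steps are legal under both scores.

The whole schedule saves $cd^v$. By Lemma 2, each later step saves at most $d^{v-r}$.

(b) Build each word from left to right. Each cut needs at most $d^N$ merges, and the tags keep these merges from acting elsewhere. ∎

### 6.2 Removing ties

We add one extra word for each step, as is done for GreedTok in [2, Theorem 45].

**Lemma 11 (forcing a run).** *Fix $K$ steps of a greedy run on $s$, and let $\varepsilon>0$. For some $W$ there is a corpus over the same alphabet, made of $W$ copies of $s$ and extra rows of total length at most $\varepsilon W$, with the following property. During its first $K$ steps, every greedy run acts on each copy of $s$ as the given run does.*

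*Proof.* For each nonempty step $t$, let $(X_t,Y_t)$ be its pair and $w_t$ the word of its new symbol. Working backwards from the last such step, add $W_t$ rows $w_t$, where $W_t$ exceeds the total length of the rows added for later steps. Then choose $W$ large enough for the length bound.

Suppose the first $t-1$ steps agree with the given run. By Lemma 1, the rows added for earlier steps are single tokens, and each row $w_t$ consists of the two tokens $X_t,Y_t$. This pair has the largest score on the copies of $s$ and gains at least $W_t$ from the extra rows. Every other pair gains less than $W_t$. So step $t$ is forced.

If the given run reaches an empty step, every row of every copy is already one token. ∎

### 6.3 The construction

**Theorem 12 (matching construction).** *For all $k,K,c\ge1$ there is a corpus on which every greedy run has*
$$\frac{G_K}{\mathrm{OPT}_2(s,k)}\le\frac c{c+1}+O_c\Bigl(\frac K{k^{2-1/N_c}}\Bigr).$$
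*There is also a corpus on which every greedy run has $G_K/\mathrm{OPT}(s,k)\le\frac56+O(K/k^2)$.*

*Proof.* Put $N=N_c$, $j=\lfloor(c-1)/2\rfloor$ and $j'=c-1-j$.

*The step sizes.* Define sequences $\sigma_0=()$, $\sigma_1=(1)$ and $\sigma_{i+2}=(\sigma_i,\,a_i+1,\,1)$. Then $\sigma_i$ has $i$ entries, and they sum to $a_i$. Let $(e_1,\dots,e_c)$ consist of $\sigma_j$, a central entry $a_j+1$, and $\sigma_{j'}$ reversed. Its entries sum to $N-1$, and no two entries larger than $1$ are adjacent.

Put $p_i=e_1+\dots+e_i$ and $q_i=e_i+\dots+e_c$, with $p_0=q_{c+1}=0$. Then
$$p_i+q_{i+1}=N-1,\qquad e_i-1\le\min(p_{i-1},q_{i+1}).\tag{1}$$
The inequality is trivial when $e_i=1$. For the central entry it says $a_j\le\min(a_j,a_{j'})$. Any other entry larger than $1$ has the form $a_h+1$ with $h<j$. The entries on its outer side sum to $a_h$, and those on its inner side include the larger central entry.

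*The template.* There are $c+1$ words, numbered $0,\dots,c$. Each has two positions and its own ordered list of $N$ variables. For $1\le i\le c$:

- the second position of word $i-1$ gets the last $p_i$ variables of that word;
- the first position of word $i$ gets the first $q_i$ variables of that word.

The two outermost positions get all variables of their words. Since $q_i+p_{i+1}>N$ for $0<i<c$, the cut inside each word has rank $N$. Wall $i$, between words $i-1$ and $i$, has rank $p_i+q_i=N-1+e_i$.

For example, $c=3$ gives $N=5$, steps $(1,2,1)$, and set sizes $(5,1\mid4,3\mid3,4\mid1,5)$.

*The schedule.* Join the $c$ walls in nondecreasing order of $e_i$. Joining one wall does not change the rank of another. The walls with $e_i=1$ have the least possible rank $N$.

Once they are joined, each word has at most one unjoined wall. By (1), the cut inside word $i$ then has rank

- $N+p_i\ge N-1+e_{i+1}$, if its right wall $i+1$ is unjoined;
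- $N+q_{i+1}\ge N-1+e_i$, if its left wall $i$ is unjoined;
- $p_i+N+q_{i+1}=2N-1$, if it has no unjoined wall.

Every wall has rank at most $2N-2$. So as long as a wall remains, the least rank is attained at a wall, and the schedule is valid. It ends with all ranks equal to $r=2N-1$.

*The ratio.* The template has length $n=2c+2$. If $k<n$, the single row `ab` proves the claim. Otherwise take $d=\lfloor(k/n)^{1/N}\rfloor$. Lemma 10(b) gives $\mathrm{OPT}_2(s,k)\ge(c+1)d^v$. Lemma 10(a) gives a run with ratio at most
$$\frac{c+K/d^r}{c+1}=\frac c{c+1}+O_c\bigl(K/k^{r/N}\bigr).$$
Lemma 11 with $\varepsilon=Kd^{v-r}$ extends this to every run, at the price of doubling the error term.

For the last claim, apply the same calculation to the template of Section 4. It has $n=10$, $N=2$ and $r=4$. Its schedule makes five joins, and its comparator saves six symbols per row. ∎

We have $\mathrm{OPT}_2\le\mathrm{OPT}$, and the row `ab` shows that $\rho(k,K)\le1$. So Theorems 9 and 12 prove the main theorem and its two-letter version. The comparators of Theorem 12 use full merges, so the same limits hold against the best $k$ full merges.

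## 7 Token counts on eight letters

On a fixed alphabet, greedy's saving is asymptotically optimal even without extra merges [2, Theorem 5(b)]. Its number of tokens behaves differently. To show this we need a way to shrink the alphabet of a template.

### 7.1 Halving the letters

Let a corpus of total length $H$ have the alphabet $\{0,1\}^\lambda$. Call it *$(\lambda,\theta)$-balanced* if both of the following hold.

- Every letter occurs exactly $H/2^\lambda$ times.
- For every $u\in\{0,1\}^{\lambda-\theta}$ and every letter $b$, at most $H/2^{2\lambda-\theta}$ adjacencies consist of a letter ending in $u$ followed by $b$.

**Lemma 13 (halving).** *Let $s$ be $(\lambda,\theta)$-balanced, with $\lambda\ge4$ and $\theta\le\lfloor\lambda/2\rfloor$. The letters of $s$ can be replaced by words of length at most $2\lambda$ over eight letters so that some greedy run on the new corpus restores $s$, up to renaming, within $2^{\lambda+1}$ steps.*

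*Proof.* Write $\lambda=2h+\delta$ with $\delta\in\{0,1\}$. Split each letter as $uzv$, with $|u|=|v|=h$ and $|z|=\delta$. Replace it by the two letters $0zu$ and $1zv$. The new letters have $\lambda'=h+\delta+1$ bits, and each occurs $H/2^{h+\delta}=2H/2^{\lambda'}$ times.

A *sibling* pair $(0zu,1zv)$ occurs exactly $H/2^\lambda$ times. Every other adjacency is a *cross* pair $(1zv,0z'u')$. It comes from an old letter ending in $zv$, followed by one of the $2^h$ old letters beginning with $u'z'$. Since $h+\delta\le\lambda-\theta$, its count is at most
$$2^{\lambda-\theta-h-\delta}\cdot2^h\cdot\frac H{2^{2\lambda-\theta}}=\frac H{2^{\lambda+\delta}}.\tag{2}$$

Merge the $2^\lambda$ sibling pairs in any order. Each keeps its count until it is merged. During this process, any other adjacent pair of tokens determines the cross pair at its cut, so (2) bounds its raw count. These steps are therefore legal, and they restore $s$.

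The new corpus is $(\lambda',\delta+1)$-balanced. To check the second condition, fix the last $h$ bits of the left letter and all of the right letter. This allows one sibling pair if the right letter begins with $1$, and $2^\delta$ cross pairs otherwise. In both cases the count is at most $H/2^\lambda=2H/2^{2\lambda'-\delta-1}$.

If $\lambda'\ge4$, then $\delta+1\le\lfloor\lambda'/2\rfloor$, and we repeat. Since $0\le\lambda'-3\le(\lambda-3)/2$, we reach three bits within $1+\log_2(\lambda-3)$ rounds. Each original letter has then become at most $2\lambda$ letters. Greedy undoes the rounds in reverse order, in at most $2^\lambda+2^{\lambda-1}+\dots\le2^{\lambda+1}$ steps. ∎

### 7.2 The staircase for token counts

Let $\mathrm{len}(s,k,\Lambda)$ be the least number of tokens in a tokenisation whose tokens of two or more letters spell at most $k$ words, each of length at most $\Lambda$. These words need not be obtainable by $k$ merges. Write $|s_K|$ for greedy's number of tokens, and put
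$$(\beta_0,\beta_1,\beta_2,\beta_3)=(1,\tfrac32,\tfrac74,2).$$

**Theorem 14 (token counts).** *Let $k\to\infty$ and $m\in\{1,2,3\}$.*

*(a) Let $\Lambda\le k^{o(1)}$, and let $K=\lfloor k^\alpha\rfloor$ with $\alpha>\beta_{m-1}$ fixed. Uniformly over all alphabets, corpora and greedy runs,*
$$|s_K|\le\bigl(1+\tfrac1m+o(1)\bigr)\,\mathrm{len}(s,k,\Lambda).$$
*If $\alpha>2$, the factor is $1+o(1)$.*

*(b) Let $\Lambda\ge5\log_2k$ and $K\ll k^{\beta_m}$. There are corpora over eight letters on which every greedy run has*
$$|s_K|\ge\bigl(1+\tfrac1m-o(1)\bigr)\,\mathrm{len}(s,k,\Lambda).$$
*The same bound holds against the best $k$ full merges.*

*Proof of (a).* Take a comparator with $Z=\mathrm{len}(s,k,\Lambda)$ tokens. Then $|s_K|-Z=U-G$, which by Lemma 4 is at most the number of chains. Also $G\le\Lambda Z$.

There are at most $Z$ walls, and distinct links contain distinct walls. So at most $Z/m$ chains have $m$ or more links.

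Every other chain has at most three pieces, and hence length at most $\ell=3\Lambda$. By Lemmas 5 and 8(b), its index is at most $\nu=1,2,4$ for $m=1,2,3$, respectively. In each case $2-1/\nu=\beta_{m-1}$. By Lemma 3(b) and Proposition 7(b), the number of these chains is
$$O\bigl(\Lambda^6kK^{-1/\beta_{m-1}}Z\bigr)=o(Z).$$

If $\alpha>2$, fix any $c\ge2$. At most $Z/c$ chains have $c$ or more links. The others have length at most $c\Lambda$, and Proposition 7(a) bounds their number by $4k^2c^6\Lambda^7Z/K=o(Z)$. Now let $c$ grow. ∎

*Proof of (b).* We use periodic templates in which each position has one variable and adjacent positions have different variables. Each word has its own variables. A *round* joins disjoint pairs of blocks, in every period, at cuts whose rank is least at the start of the round. On any finite stretch between two cuts that are never joined, a sequence of rounds gives a schedule.

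*The template for $m=1$.* Word $i$ is $x_iy_ix_iy_i$, with $N=2$ variables. All ranks are $2$. One round forms the blocks $I_i=[y_ix_i]$ and $J_i=[y_ix_{i+1}]$. There are now two blocks per word, and all ranks are $r=3$.

*The template for $m=3$.* Continue with a round that joins $J_{3i}$ to $I_{3i+1}$, and $I_{3i+2}$ to $J_{3i+2}$. There are now four blocks per three words, and all ranks are $r=4$.

*The template for $m=2$.* Name the variables of a period $1,\dots,8$, and use primes for the next period. A period consists of the words $1\,2\,3\,4\,2\,1\,2\,3$ and $5\,6\,7\,8\,5\,6$, with $N=4$ variables each. The table follows one period, starting at its second position. It lists the rank of the cut after each block.

| After round | Blocks | Ranks |
|---|---|---|
| 0 | 2 3 4 2 1 2 3 5 6 7 8 5 6 1′ | all 2 |
| 1 | [23] [42] 1 [23] 5 [67] 8 [56] 1′ | all 3 |
| 2 | [2342] 1 [235] [67] [856] 1′ | 4, 4, 5, 4, 4, 4 |
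| 3 | [23421] [235] [67] [8561′] | 5, 5, 5, 7 |
| 4 | [23421] [23567] [8561′] | 7, 7, 7 |

This leaves three blocks per two words, and all ranks are $r=7$.

In all three cases $r/N=\beta_m$. The final blocks have at most five positions, and the words have at most $2N$.

*Balancing.* Fix a large integer $\tau$. Take a stretch of whole final blocks with $n$ positions, where $2^\tau-5<n\le2^\tau$. If it meets $w$ words, it has $(1+\frac1m)w-O(1)$ final blocks. Let $v$ be its number of variables, and let $d$ be the largest power of two with $3\cdot2^\tau d^N\le k$.

Write each letter of the template's corpus as a $\tau$-bit tag followed by its value, using $\lambda=\tau+\log_2d$ bits. For each unused tag and each value, add $d^{v-1}$ one-letter rows. The total length is now $2^\tau d^v$, and every letter occurs $d^{v-1}$ times. Adjacent positions have different variables, so a given value precedes a given letter at most $d^{v-2}$ times. The corpus is therefore $(\lambda,\tau)$-balanced. For large $k$, Lemma 13 encodes it over eight letters.

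*Greedy.* Some run restores the template's corpus and then follows Lemma 10(a). After $K$ steps it has at least
$$d^v\bigl((1+\tfrac1m)w-O(1)-K/d^r\bigr)$$
tokens. Here $K/d^r\to0$, because $d^r=\Omega_\tau(k^{\beta_m})$.

*The comparator.* Restore the letters, and then build the words of the stretch, including the two possibly truncated ones at its ends. This takes at most $2^{\tau+1}d+2^\tau d^N\le k$ full merges and leaves at most $d^v(w+4)$ tokens. For large $k$, each token has length at most
$$2N\cdot2\lambda\le4N\tau+4\log_2k\le\Lambda .$$

Lemma 11 forces greedy's run without enlarging the alphabet. Its extra rows add an arbitrarily small fraction to the comparator's count, even if they are left as single letters. So the ratio is at least $1+\frac1m-O(1/w)-o(1)$. Finally, $w\to\infty$ as $\tau\to\infty$. ∎

A corpus consisting of one letter has factor $1$. With Theorem 14, this gives the last column of Table 1.

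## 8 Related work

**Equal budgets.** Kozma and Voderholzer [8] proved the first constant guarantee for BPE and the upper bound $\frac12(1-e^{-2})$. Baliga, Xie and Byju [1] proved the matching lower bound. Their analysis of finite budgets separates symbols that end or begin many windows from the others. The split into light and other values in Proposition 7 is similar in spirit. Here it is iterated along a chain and combined with counts taken at several times of the run.

**Larger vocabularies.** Comparing an algorithm with an optimum that has fewer resources is familiar from the paging analysis of Sleator and Tarjan [11]. At equal budgets, the least token count admits no constant-factor approximation in polynomial time unless $\mathsf P=\mathsf{NP}$ [3, 7]. Bastan, He, Pavan and Vinodchandran [3] give a different algorithm that exceeds both the vocabulary budget and the optimal token count by a factor $O(\sqrt M\log n)$. Here $n$ is the length of the corpus and $M$ that of its longest row. Our results concern the greedy trainer itself.

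## 9 Limitations and open problems

**The thresholds themselves.** When $K=xk^{\alpha_c}$ for a constant $x$ and $1\le c\le5$, the limit points of $\rho(k,K)$ lie between the two neighbouring plateaus. They approach these plateaus as $x\to0$ and as $x\to\infty$. We do not determine the curve in between. The constants in our error terms are large, so the theorems describe limits and give no useful numerical bounds at practical vocabulary sizes.

**Exact catch-up.** For each $\varepsilon>0$, $O_\varepsilon(k^2)$ greedy merges save at least $(1-\varepsilon)\mathrm{OPT}(s,k)$. We do not determine the budget needed for $G_K\ge\mathrm{OPT}(s,k)$ exactly. Theorem 14(a) also needs its bound on the lengths of the dictionary words.

**Alphabets and corpora.** The corpora of Theorem 12 use growing alphabets, as they must by [2]. We have not proved Theorem 14(b) for alphabets of two to seven letters. For a fixed template our corpora have length polynomial in $k$ when ties are broken adversarially, but Lemma 11 can make them exponentially longer.

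**What is measured.** All results concern compression of the training corpus by a trainer that takes all $K$ merges. They do not cover minimum-frequency cut-offs or the encoding of unseen text.
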